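# Independent Nonlinear Component Analysis Never Beats Linear PCA in Mean Square Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonlinear version of principal component analysis (PCA) is expected to summarize curved data with fewer factors than linear PCA needs. This paper studies the version of Gunsilius and Schennach, which transports the data to a standard normal by a Brenier map and keeps $k$ of the $d$ resulting coordinates. For population distributions with a bounded density and finite variance, we show that (i) the mean square error of reconstructing the data from these coordinates is never below that of linear PCA, for any rotation and any decoder; (ii) the errors agree only if the retained and omitted linear components are already independent; and (iii) for data in the unit ball with PCA error at most $p$, and $d\ge 3k$, the worst-case error of the best rotation is of exact order $\min\{1,kp\}^{1/3}$. We also find what can be gained by changing the reference distribution. For independent normal marginals, the largest improvement factor over PCA is exactly the largest ratio of a retained to an omitted reference variance, or one if that is larger. For independent identical marginals with a regular density, it equals the standardized Poincaré constant up to a factor of two. Among such references, the normal is the only one that can never improve on PCA.

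## 1 Introduction

The usual reason for preferring nonlinear factors to linear ones is that data near a curved surface need more linear coordinates than curvilinear ones. Gunsilius and Schennach (2019, 2023), hereafter GS, construct such coordinates by optimal transport. (We refer throughout to the 2019 version.) They map the data to a standard normal vector by the Brenier map, rotate that vector according to an entropy criterion and keep its first $k$ entries. The factors are independent, and the method coincides with PCA for Gaussian data. GS infer from the latter property that it does no worse than PCA, and they anticipate large savings in the number of factors for curved data.

Their motivating example shows what is at stake. Take the parabola $(F,F^2-1)$ with $F$ standard normal, and add a little noise to the second entry. The factor $F$ describes these data almost perfectly, while one linear principal component leaves a mean square error of 1. We will see that one GS component leaves an error *greater* than 1, however small the noise and however the component is decoded.

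This paper shows that the same comparison holds, with weak inequality, for every distribution with a bounded density and finite variance, and for every number of factors. No other ranking of the components and no other decoder can reverse it. We then determine how large the loss can be, and how much can be recovered by changing the reference distribution. The main tools are (i) an exact identity for the reconstruction error of a gradient map, (ii) a piecewise defined potential built on a spherical code and (iii) a construction that turns near-extremal functions of a Poincaré inequality into data on which transport coordinates do improve on PCA.

Section 2 explains the mechanism informally and then states the results. Section 3 relates them to earlier work, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Method

### 2.1 Outline

Let $Y$ be a random vector in $\mathbb R^d$ and let $1\le k<d$. For a random vector $V$, we write $\operatorname{Var}[V]=E\|V-EV\|^2$ for its total variance.

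**Assumption 1** *The vector $Y$ has a bounded Lebesgue density and $E\|Y\|^2<\infty$.*

By Brenier (1991) and McCann (1995), there is an almost everywhere unique gradient $T$ of a convex function such that $X=T(Y)$ is standard normal. We call the law of $X$ the *reference*. The inverse map has the same form: $Y=\nabla\varphi(X)$ with $\varphi$ convex. This coupling maximizes $E[X\cdot Y]$.

For a $d\times k$ matrix $U$ with orthonormal columns, the retained components are $U'X$. Their reconstruction error is

$$D_U=\inf_g E\|Y-g(U'X)\|^2=E\|Y-E[Y\mid U'X]\|^2,$$

where $g$ ranges over all measurable decoders. Let $D_k=\inf_U D_U$. GS take for $U$ the leading eigenvectors of $-E[\ln(\partial T(Y)/\partial y')]$ and use the decoder $g(z)=T^{-1}(Uz)$, so their error is at least $D_k$. Since $D_U$ is measured in the space of the data, it does not depend on how the factors are parametrized.

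The error of linear PCA is

$$P_k=\lambda_{k+1}+\dots+\lambda_d,$$

where $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of the covariance matrix of $Y$.

To see why $D_k\ge P_k$, take $d=2$, suppose that $\varphi$ is smooth and keep $X_1$. The hope is that $X_1$ reveals $Y_1$ and also predicts $Y_2$ through $\mu(X_1)=E[Y_2\mid X_1]$. But a gradient has a symmetric Jacobian, so Gaussian integration by parts gives

$$\mu'(X_1)=E\Big[\frac{\partial Y_2}{\partial x_1}\,\Big|\,X_1\Big]=E\Big[\frac{\partial Y_1}{\partial x_2}\,\Big|\,X_1\Big]=E[X_2Y_1\mid X_1].$$

The Gaussian Poincaré inequality and the Cauchy–Schwarz inequality then yield

$$\operatorname{Var}[\mu(X_1)]\le E[\mu'(X_1)^2]\le E\big[\operatorname{Var}[Y_1\mid X_1]\big].$$

Whatever variance $X_1$ explains in $Y_2$, it leaves at least as much unexplained in $Y_1$.

### 2.2 Main results

#### 2.2.1 Linear PCA as a lower bound

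Complete $U$ to an orthogonal matrix $(U,U_\perp)$ and rotate both $X$ and $Y$ into this basis. This preserves the law of $X$ and the gradient form of the map. Write $X=(X^r,X^o)$ and $Y=(Y^r,Y^o)$ for the retained and omitted blocks.

Expand $\varphi$ in orthonormal Hermite polynomials. Let $w_{a,b}$ be the sum of the squared coefficients of degree $a$ in $x^r$ and degree $b$ in $x^o$.

**Lemma 1** *Under Assumption 1,*

$$D_U=\operatorname{Var}[U_\perp'Y]+\sum_{a\ge2}(a-1)\,w_{a,1}+\sum_{a\ge1,\ b\ge2}a\,w_{a,b}. \tag{1}$$

The first term is the error of linear projection on the same axes. The other two collect the nonlinear interactions between the blocks, and each interaction adds to the error.

**Theorem 1** *Under Assumption 1 and with the standard normal reference, every $U$ satisfies*

$$D_U\ \ge\ \operatorname{Var}[U_\perp'Y]\ \ge\ P_k.$$

*Moreover, $D_U=P_k$ if and only if the columns of $U$ span a leading $k$-dimensional principal subspace of $Y$ and the vectors $U'Y$ and $U_\perp'Y$ are independent.*

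In particular, the bound is attained for every nonsingular covariance matrix, by Gaussian data.

**Remark** Convexity of $\varphi$ is needed only for the equality case. The inequality holds for any square integrable gradient of a locally Lipschitz function of a standard normal vector.

One might try to avoid the bound by quantizing the components, or adding noise to them, instead of discarding some. Recall that the maximal correlation of two variables is the supremum of the correlations between square integrable functions of them.

**Corollary 1** *(Noisy components) In the setting of Theorem 1, let $u^1,\dots,u^d$ be an orthonormal basis. Suppose that the pairs $(u^j\cdot X,Z_j)$ are independent across $j$ and have maximal correlations $\rho_j$. Then every decoder $g$ satisfies*

$$E\|Y-g(Z_1,\dots,Z_d)\|^2\ \ge\ \sum_{j=1}^d(1-\rho_j^2)\operatorname{Var}[u^j\cdot Y].$$

For additive Gaussian noise, the right-hand side is the error obtained by adding the same noise to the standardized linear scores and decoding each one linearly.

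#### 2.2.2 The size of the loss

We next ask how far above $P_k$ the error can lie when the rotation and the decoder are both chosen optimally.

**Theorem 2** *Take the standard normal reference.*

*(i) If $Y$ satisfies Assumption 1 and $\|Y\|\le1$, then $D_k\le5\min\{1,kP_k\}^{1/3}$.*

*(ii) There is a universal $c>0$ such that, for all $k\ge1$, $d\ge3k$ and $p>0$, some $Y$ satisfying Assumption 1 and $\|Y\|\le1$ has*

$$P_k\le p\qquad\text{and}\qquad D_k\ge c\min\{1,kp\}^{1/3}.$$

Thus $D_k/P_k$ is unbounded even for $k=1$. Taking $p=1/k$ gives data for which the PCA error tends to zero as $k$ grows, while every choice of $k$ nonlinear components leaves an error of at least $c$.

#### 2.2.3 Other reference distributions

GS treat the marginals of the reference as a normalization. This is correct if the coordinates are reparametrized after the map has been computed. Computing the Brenier map to a different product distribution, however, changes the factors.

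**Assumption 2** *The reference $X$ has independent centered entries with finite variances $\sigma_j^2$. Each $X_j$ has a bounded density that is continuous and positive on an open interval $I_j$ and zero outside it.*

The Poincaré constant $C_j\in[\sigma_j^2,\infty]$ is the least constant such that $\operatorname{Var}[h(X_j)]\le C_jE[h'(X_j)^2]$ for all locally absolutely continuous $h$ on $I_j$. Keep the first $k$ entries of $X=T(Y)$, where $T$ is now the Brenier map to this reference, and call the resulting error $D$. The largest improvement factor over PCA is

$$G=\sup\{P_k/D:\ Y\text{ satisfies Assumption 1}\}.$$

**Theorem 3** *Under Assumption 2, let*

$$\kappa=\frac{\max_{i\le k}C_i}{\min_{j>k}\sigma_j^2},\qquad \omega=\max_{j>k}\frac{C_j}{\sigma_j^2}.$$

*Then $G\ge\max\{1,\kappa\}$. If $\kappa$ and $\omega$ are finite, then also*

$$G\le\tfrac12\Big(\kappa+\omega+\sqrt{(\kappa+\omega)^2-4\kappa}\Big).$$

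Neither bound involves the dimension. They coincide when the omitted marginals are normal.

**Corollary 2** *(Special cases) Let Assumption 2 hold.*

*(i) If all marginals are normal, then $G=\max\{1,\ \max_{i\le k}\sigma_i^2/\min_{j>k}\sigma_j^2\}$.*

*(ii) If the marginals are identical, then $\kappa=C_1/\sigma_1^2$ and $G\ge\kappa$. For finite $\kappa$, also $G\le\kappa+\sqrt{\kappa^2-\kappa}<2\kappa$. Moreover, $G=1$ if and only if the common marginal is normal.*

*(iii) For the uniform distribution on a cube, $1.21<G<1.73$ for all $k<d$.*

### 2.3 Implementation

Corollary 2 suggests a simple modification: give the omitted coordinates of the normal reference a small standard deviation $t$. The computation is still that of one Brenier map, although the retained axes must now be chosen beforehand. For regular nonlinear factor models, this modification attains the order $t^2$ allowed by Theorem 3, down to the noise level.

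**Theorem 4** *Let $Y=(Y^r,Y^o)$ satisfy Assumption 1. Suppose that $E\|Y^o-m(Y^r)\|^2=\nu^2$ for a $K$-Lipschitz function $m$, and that the Brenier map from $N(0,I_k)$ to the law of $Y^r$ is $L$-Lipschitz. Use the reference $N(0,\operatorname{diag}(I_k,t^2I_{d-k}))$ with $0<t\le1$, and put $\tau=Lt\sqrt{d-k}$. Then*

$$t\sqrt{P_k}\ \le\ \sqrt D\ \le\ \big(\sqrt\nu+K\sqrt{2\tau}\big)^2+\tau.$$

## 3 Discussion

Our results concern population distributions and squared error. They do not contradict the entropy decomposition or the consistency theorem of GS. Nor do they contradict the bond return application, since reparametrizing a factor can help a linear forecast of an outside variable without adding information about $Y$. In the hybrid procedure of GS, the bounds apply to the block of variables that is treated nonlinearly.

We know of no earlier version of Theorems 1 or 3. Poincaré inequalities have been used in dimension reduction to bound errors from above (e.g., Zahm, Constantine, Prieur, and Marzouk (2020)). Here the symmetry of the Jacobian makes them give a bound from below. The Hermite calculation follows the method of Chernoff (1981). The fact that $C_j=\sigma_j^2$ characterizes the normal is due to Borovkov and Utev (1984). Inequality (7) below is a dual form of the Stein kernel bound of Courtade, Fathi, and Pananjady (2019).

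The exponent $1/3$ in Theorem 2 is known from the stability theory of Brenier maps. Building on an interpolation inequality of Delalande and Mérigot (2023), OpenAI (2026) proved sharp one-third Hölder stability for uniform sources on convex bodies. Ruan (2026) and Wang and Wang (2026b) treat log-concave sources. The bound of Wang and Wang, applied to $Y$ and its PCA projection, gives $D_k=O(d^{4/3}P_k^{1/3})$. Theorem 2 replaces $d^{4/3}$ by $k^{1/3}$ and shows that this is optimal against all rotations and decoders. Our example extends the thin tilted cell of OpenAI's three-atom construction to all faces of a spherical code. Maxima of linear functions also underlie the dimensional lower bounds of Wang and Wang (2026a).

Theorem 4 applies two known ideas. Carlier, Galichon, and Santambrogio (2010) showed that strongly anisotropic Brenier maps approach the triangular Knothe map, and the stability estimate in our proof is Ambrosio's, as reported by Gigli (2011). Our lower bound shows that, with normal marginals, anisotropy of this size is also necessary.

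Other transport methods use the map differently. Hallin, Nordhausen, and Radojicic (2026) define principal curves through a spherical uniform reference, which is not a product distribution. Khoo, Liu, and Beaumont (2026) approximate a manifold locally by the image of an affine subspace. Our bounds do not restrict the distance from $Y$ to such a surface, because finding the nearest point uses all of $Y$. They restrict what the retained independent components reveal.

## 4 Illustrative Examples

### 4.1 The parabola

Let $Y=(F,\ F^2-1+\varepsilon W)$ with $F,W$ independent standard normals and $\varepsilon>0$. The covariance matrix is $\operatorname{diag}(1,2+\varepsilon^2)$, so $P_1=1$. The two entries are dependent, so Theorem 1 gives $D_U>1$ for every direction $U$. Yet $(F,W)$ is itself a smooth invertible transformation of $Y$ into independent normals, and keeping $F$ leaves an error of only $\varepsilon^2$. The loss therefore comes from the gradient form of the map, and is not a cost of independence.

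### 4.2 One factor in many dimensions

Let $m_1(x)=x,m_2,\dots,m_d$ be smooth Lipschitz functions that are centered and orthonormal under $N(0,1)$. They can be obtained by orthonormalizing $1,x,\cos x,\cos2x,\dots$. For independent standard normals $F,W_2,\dots,W_d$ and $0<\varepsilon<1$, set

$$Y_1=F,\qquad Y_j=\sqrt{1-\varepsilon^2}\,m_j(F)+\varepsilon W_j\quad(j\ge2).$$

The covariance matrix is the identity, and $F$ alone explains more than a fraction $1-\varepsilon^2$ of the variance. By Theorem 1, any $k$ GS components explain at most a fraction $k/d$. Explaining 90% of the variance thus takes at least $0.9d$ of them.

With the reference of Theorem 4 and $t=\varepsilon$, one component achieves $D=O(\varepsilon^2)$ for fixed $d$. Since $D\ge t^2(d-1)$, this accuracy requires $t=O(\varepsilon)$.

## 5 Conclusion

With a standard normal reference, independent nonlinear components reconstruct the data no better than linear PCA in mean square, and they can do much worse. Replacing the normal by another common marginal with a finite Poincaré constant gains at most a constant factor. Shrinking the reference in the omitted directions permits arbitrarily large gains, and for normal marginals the largest gain is exactly the ratio of the variances.

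## A Proofs

The quantities $D_U$, $D_k$, $D$ and $P_k$ make sense for any square integrable $Y=\nabla\varphi(X)$, with or without a density. Their square roots are distances from $Y$ to linear subspaces of $L^2$, or infima of such distances. They are therefore 1-Lipschitz in $Y\in L^2$. When $\varphi$ is convex and $Y$ has a density, uniqueness identifies $\nabla\varphi$ with $T^{-1}$.

We write

$$D^r=E\operatorname{Var}[Y^r\mid X^r],\qquad D^o=E\operatorname{Var}[Y^o\mid X^r],$$

so that the error from keeping $X^r$ is $D^r+D^o$. We also use the tensorized Poincaré inequality: under a product law, $\operatorname{Var}[h]\le(\max_jC_j)E\|\nabla h\|^2$ for weakly differentiable $h$. By truncation, a finite right-hand side implies $h\in L^2$.

**Proof of Lemma 1.** The function $\varphi$ is locally Lipschitz with square integrable gradient, so it belongs to the Gaussian Sobolev space. Its expansion $\varphi=\sum_\alpha c_\alpha H_\alpha$ can therefore be differentiated termwise in $L^2$:

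$$Y_i=\sum_{\alpha:\,\alpha_i\ge1} c_\alpha\sqrt{\alpha_i}\,H_{\alpha-e_i}(X).$$

Conditioning on $X^r$ keeps exactly the terms of degree zero in $x^o$. These come from $b=0$ when $i\le k$, and from $b=1$ when $i>k$. By Parseval's identity,

$$D^r=\sum_{a,b\ge1}a\,w_{a,b},\qquad D^o=\sum_{a\ge0,\ b\ge2}b\,w_{a,b},\qquad \operatorname{Var}[Y^o]=D^o+\sum_{a\ge1}w_{a,1}. \tag{2}$$

The term $w_{0,1}=\|EY^o\|^2$ does not enter the variance. Subtracting the third expression from the sum of the first two gives (1). ■

**Proof of Theorem 1.** The first inequality follows from (1). The second is the variational characterization of PCA, and it is an equality exactly when $U$ spans a leading principal subspace.

Suppose that $D_U=P_k$, and center $Y$ by subtracting a linear function from $\varphi$. Then $U$ spans such a subspace, so $E[Y^rY^{o\prime}]=0$. Both sums in (1) vanish, so the only terms of $\varphi$ involving both blocks have $(a,b)=(1,1)$. Hence

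$$Y^r=\xi(X^r)+BX^o,\qquad Y^o=\zeta(X^o)+B'X^r$$

for a constant matrix $B$ and centered functions $\xi,\zeta$. The matrix

$$A=E[YX']=\begin{pmatrix}A_r&B\\B'&A_o\end{pmatrix}$$

is the Hessian at zero of the smooth convex function $x\mapsto E\varphi(x+X)$. It is thus symmetric and positive semidefinite. Independence of $X^r$ and $X^o$ gives

$$0=E[Y^rY^{o\prime}]=A_rB+BA_o.$$

Multiplying by $B'$ and taking traces yields $\operatorname{tr}(B'A_rB)+\operatorname{tr}(BA_oB')=0$, so $B'A_rB=0$. This says that $\binom B0'A\binom B0=0$, whence $A\binom B0=0$. The lower block of this equation is $B'B=0$. Therefore $B=0$, and $Y^r$ and $Y^o$ are independent.

Conversely, suppose that the blocks are independent. The Brenier maps of the two blocks together form the gradient of a convex function transporting $Y$ to the standard normal, so they form $T$. Then $X^r$ determines $Y^r$ and is independent of $Y^o$. Hence $D_U=\operatorname{Var}[Y^o]$, which equals $P_k$ for a leading principal subspace. ■

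**Proof of Corollary 1.** Work in the basis $u^1,\dots,u^d$. Let $Y=\sum_SY^S$ be the Hoeffding decomposition, in which $Y^S$ depends on $(X_j)_{j\in S}$ and has mean zero in each of these variables.

Conditional expectation given $Z=(Z_1,\dots,Z_d)$ is a tensor product of operators. The $j$-th operator preserves constants and maps centered functions to centered functions with norm $\rho_j$. The images of the $Y^S$ are thus orthogonal, and

$$\operatorname{Var}[E[Y\mid Z]]\le\sum_{S\ne\emptyset}\Big(\prod_{j\in S}\rho_j^2\Big)E\|Y^S\|^2.$$

Let $R$ be a random set containing each $j$ independently with probability $\rho_j^2$. The right-hand side is the average over $R$ of $\operatorname{Var}[E[Y\mid(X_j)_{j\in R}]]$. By the first inequality of Theorem 1, this variance is at most $\sum_{j\in R}\operatorname{Var}[Y_j]$. (The cases of empty or full $R$ are immediate.) Averaging and subtracting from $\operatorname{Var}[Y]$ completes the proof. ■

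**Proof of Theorem 2.** *(i)* Let $U$ span a leading principal subspace. The potential $\varphi$ is convex and 1-Lipschitz. We use the Gaussian rotation argument of Maurey and Pisier (Pisier (1986)). For an independent $W\sim N(0,I_k)$, set

$$X(s)=(X^r\cos s+W\sin s,\ X^o).$$

The derivative of its first block with respect to $s$ is standard normal and independent of $X(s)$.

Suppose first that $\varphi$ is smooth with bounded Hessian, and let $J$ be its Hessian in $x^r$. Since $J$ is positive semidefinite, $(\operatorname{tr}J^2)^{1/2}\le\operatorname{tr}J$. Hence, for $0<\theta\le1$,

$$E\|\nabla_r\varphi(X(\theta))-\nabla_r\varphi(X)\|\le\theta E\|J(X)W\|\le\theta E\operatorname{tr}J(X)=\theta E[X^r\cdot Y^r]\le\theta\sqrt k.$$

The resulting bound extends to general $\varphi$ by mollification and bounded convergence. The norm on the left is at most 2, so its second moment is at most $2\theta\sqrt k$. By Mehler's formula, this means that

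$$\sum_{a\ge1,\ b\ge0}a\,(1-\cos^{a-1}\theta)\,w_{a,b}\le\theta\sqrt k. \tag{3}$$

Next, $a\cos^{a-1}\theta\le(1-\cos\theta)^{-1}\le3/\theta^2$. By (2), both $\sum_{a,b\ge1}w_{a,b}$ and $D^o$ are at most $P_k$. Combining these facts with (2) and (3),

$$D_U\le\theta\sqrt k+3P_k/\theta^2+P_k.$$

Since $0<P_k\le1$, we may take $\theta=(P_k/\sqrt k)^{1/3}$, which gives $D_U\le5(kP_k)^{1/3}$. Also $D_U\le E\|Y\|^2\le1$.

*(ii)* In this part, the blocks $x^r,x^o$ refer to the standard coordinates, and $U$ is arbitrary.

*A spherical code.* Let $v_1,\dots,v_N$ be a maximal family of unit vectors in $\mathbb R^k$ with $v_i\cdot v_j\le1/2$ for $i\ne j$. Then $2\le N<\infty$. For $z\in\mathbb R^k$, let $M_1(z)\ge M_2(z)$ be the two largest of the numbers $v_i\cdot z$, and set $\Gamma=(M_1-M_2)/2$. Maximality gives $\|z\|/2\le M_1(z)\le\|z\|$.

For $s>0$, the set $\{\Gamma\ge s\}$ is the disjoint union of the cells

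$$Q_i(s)=\{z:(v_i-v_j)\cdot z\ge2s\ \text{ for all }j\ne i\}.$$

Since $1/2\le(v_i-v_j)\cdot v_i\le2$,

$$Q_i(0)+4sv_i\ \subset\ Q_i(s)\ \subset\ Q_i(0)+sv_i.$$

The cells $Q_i(0)$ partition $\mathbb R^k$ up to null sets. Translating the normal density and summing over $i$ gives

$$E\,e^{-4sM_1(X^r)-8s^2}\le\Pr[\Gamma(X^r)\ge s]\le E\,e^{-s\|X^r\|/2}.$$

The left inequality yields $\Pr[\Gamma(X^r)<s]\le4s\sqrt k+8s^2$. Treating $s\le1/4$ and $s>1/4$ separately, we get

$$\Pr[\Gamma(X^r)<s]\le6s\sqrt k\qquad(s>0). \tag{4}$$

The Paley–Zygmund inequality gives $\Pr[\|X^r\|\ge\sqrt k/2]\ge3/16$. The right inequality therefore yields

$$\Pr[\Gamma(X^r)<s]\ge\tfrac3{16}\big(1-e^{-s\sqrt k/4}\big)\ge\tfrac3{80}\,s\sqrt k\qquad(0<s\sqrt k\le1). \tag{5}$$

*The potential.* Put $\ell=d-k\ge2k$, $q=\min\{1,kp\}^{1/3}$ and $\varepsilon=q/(3\sqrt k)$. With $\psi(x^o)=\|x^o\|-\sqrt\ell$, define

$$\varphi(x)=\max\Big\{M_1(x^r),\ \tfrac12(M_1+M_2)(x^r)+\varepsilon\psi(x^o)\Big\}.$$

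This function is convex, because $(M_1+M_2)(z)=\max_{i\ne j}(v_i+v_j)\cdot z$. Let $Y=\nabla\varphi(X)$ and $\mathcal A=\{\Gamma(X^r)<\varepsilon\psi(X^o)\}$. Almost surely:

- outside $\mathcal A$, we have $\|Y^r\|=1$ and $Y^o=0$;
- on $\mathcal A$, the vector $Y^r$ is a midpoint $(v_i+v_j)/2$, so $\|Y^r\|\le\sqrt3/2$, and $\|Y^o\|=\varepsilon\le1/3$.

Thus $\|Y\|\le1$. Moreover $E|\psi(X^o)|\le\ell^{-1/2}E\big|\|X^o\|^2-\ell\big|\le\sqrt2$, so (4) gives

$$P_k\le\varepsilon^2\Pr[\mathcal A]\le9\varepsilon^3\sqrt k\le p/3.$$

*The error of any rotation.* Given $U$, there is an orthogonal projection $\Pi$ of rank $k$ on $\mathbb R^\ell$ such that $U'X$ is a function of $(X^r,\Pi X^o)$. Form $\tilde X$ by replacing $(I-\Pi)X^o$ with an independent copy, and let $\tilde Y=\nabla\varphi(\tilde X)$. Comparing the norms of $Y^r$ and $\tilde Y^r$,

$$D_U\ge\tfrac12E\|Y-\tilde Y\|^2\ge\tfrac12\Big(1-\tfrac{\sqrt3}2\Big)^2\Pr[\Gamma(X^r)<\varepsilon]\ \Pr[\psi(X^o)\ge1,\ \psi(\tilde X^o)\le0].$$

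Write $\|X^o\|^2=S+R$ and $\|\tilde X^o\|^2=S+\tilde R$. Here $S\sim\chi^2_k$ and $R,\tilde R\sim\chi^2_n$ are independent, with $n=\ell-k\ge\ell/2$. Consider the three independent events

$$k-3\sqrt\ell\le S\le k,\qquad \tilde R\le n,\qquad R\ge n+9\sqrt n.$$

Together they imply $S+\tilde R\le\ell$ and $S+R\ge\ell+3\sqrt\ell\ge(\sqrt\ell+1)^2$.

The median of a chi-square variable lies below its mean. With Chebyshev's inequality, this shows that the first two events have probabilities at least $1/2-1/9$ and $1/2$. The third has positive probability for every $n$, with a positive limit by the central limit theorem. Together with (5), this gives $D_k\ge c_0q$ for a universal $c_0>0$.

*A bounded density.* Replace $\varphi$ by $(1-\eta)\varphi+\eta\sqrt{1+\|x\|^2}$. The new gradient has norm at most 1 and differs from the old one by at most $2\eta$. For small $\eta>0$, we therefore still have $P_k\le p$ and $D_k\ge c_0q/2$.

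On the ball of radius $j$, the new potential is strongly convex with modulus $\eta(1+j^2)^{-3/2}$. The preimage in that ball of a Borel set $\mathcal B$ under the gradient thus has volume at most $\eta^{-d}(1+j^2)^{3d/2}\operatorname{vol}(\mathcal B)$. Multiply by the maximum of the normal density on $\{j-1\le\|x\|\le j\}$ and sum over $j\ge1$. The series converges, so the new $Y$ has a bounded density. ■

**Proof of Theorem 3.** *Upper bound.* The potential is finite and locally Lipschitz on $\prod_jI_j$, and $\varphi(X)\in L^2$ by the Poincaré inequality. For $j>k$, define

$$\mu_j(x^r)=E[Y_j\mid X^r=x^r],\qquad \beta_j(x^r)=\sigma_j^{-2}E[X_j\,\varphi(x^r,X^o)].$$

By Fubini's theorem, $\beta_j$ has weak gradient $\sigma_j^{-2}E[X_jY^r\mid X^r=x^r]$. Given $X^r$, the variables $X_j/\sigma_j$ with $j>k$ are centered and orthonormal. The Poincaré inequality for $X^r$, followed by Bessel's inequality, gives

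$$\operatorname{Var}[\beta(X^r)]\le\max_{i\le k}C_i\sum_{j>k}E\|\nabla\beta_j(X^r)\|^2\le\kappa D^r. \tag{6}$$

To compare $\beta$ with $\mu$, fix $j>k$ and let $E_j$ denote integration over $X_j$ alone. With the other coordinates fixed, put

$$h(x_j)=\varphi(x)-x_jE_j[Y_j],\qquad \delta=\sigma_j^{-2}E_j[X_jh],\qquad v=E_j[(h')^2].$$

Since $E_j[h']=0$, the Cauchy–Schwarz and Poincaré inequalities give, for all real $t$,

$$\sigma_j^2(\delta+t)^2\le\operatorname{Var}_j[h+tX_j]\le\omega\sigma_j^2(v+t^2).$$

The polynomial $(\omega-1)t^2-2\delta t+\omega v-\delta^2$ is thus nonnegative, which forces

$$\delta^2\le(\omega-1)v. \tag{7}$$

Now $\beta_j-\mu_j=E[\delta\mid X^r]$ and $E[v]\le E\operatorname{Var}[Y_j\mid X^r]$. Summing (7) over $j$ gives $E\|\beta-\mu\|^2\le(\omega-1)D^o$. With (6), we obtain

$$P_k\le\operatorname{Var}[Y^o]=D^o+\operatorname{Var}[\mu(X^r)]\le D^o+\Big(\sqrt{\kappa D^r}+\sqrt{(\omega-1)D^o}\Big)^2.$$

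The right-hand side is a quadratic form in $(\sqrt{D^r},\sqrt{D^o})$ whose matrix has trace $\kappa+\omega$ and determinant $\kappa$. Its largest eigenvalue is the stated bound.

*Lower bound.* We may assume $G<\infty$. The inequality $P_k\le GD$ then holds for every square integrable $Y=\nabla\varphi(X)$ with $\varphi$ convex. Indeed, $Y+\eta X$ is the gradient of an $\eta$-strongly convex function, so it has a bounded density, and we can let $\eta\to0$. The choice $Y=(X^r,\varepsilon X^o)$ with small $\varepsilon$ has $D=P_k>0$, so $G\ge1$.

Relabel the coordinates within each block so that $\kappa=C_1/\sigma_d^2$. Let $h$ be a nonconstant smooth function on $\mathbb R$ whose derivative has compact support in $I_1$. Let $s$ be smooth with $1\le s'\le\Lambda<\infty$, and let $\chi$ be an antiderivative of $s$. Define

$$\varphi_\varepsilon(x)=\frac12\sum_{i=2}^kx_i^2+\max_{t\in\mathbb R}\big\{\chi(t)+s(t)(x_1-t)+\varepsilon h(t)x_d\big\}.$$

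The maximum is attained, because $h$ is bounded and $\chi(t)+s(t)(x_1-t)\le\chi(x_1)-(x_1-t)^2/2$. It is a maximum of affine functions of $x$, so $\varphi_\varepsilon$ is convex. A maximizer $t_\varepsilon$ satisfies

$$t_\varepsilon-x_1=\varepsilon x_d\,h'(t_\varepsilon)/s'(t_\varepsilon). \tag{8}$$

Wherever $\varphi_\varepsilon$ is differentiable, its gradient is

$$Y=\big(s(t_\varepsilon),X_2,\dots,X_k,0,\dots,0,\varepsilon h(t_\varepsilon)\big).$$

By (8), as $\varepsilon\to0$, the ratio $(s(t_\varepsilon)-s(X_1))/\varepsilon$ tends to $X_dh'(X_1)$ and is dominated by $\Lambda|X_d|\sup|h'|$. Also $h(t_\varepsilon)\to h(X_1)$ boundedly. The decoder that replaces $t_\varepsilon$ by $X_1$ therefore gives

$$D\le\varepsilon^2\sigma_d^2E[h'(X_1)^2]+o(\varepsilon^2).$$

The pair $(Y_1,Y_d)$ is independent of the other entries. For small $\varepsilon$, $P_k$ is thus the smaller eigenvalue of the covariance matrix of this pair. Dividing the determinant by the larger eigenvalue, which tends to $\operatorname{Var}[s(X_1)]$, we find

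$$P_k=\varepsilon^2(1-\varrho^2)\operatorname{Var}[h(X_1)]+o(\varepsilon^2),$$

where $\varrho$ is the correlation of $h(X_1)$ and $s(X_1)$. Hence

$$G\ge(1-\varrho^2)\,\frac{\operatorname{Var}[h(X_1)]}{\sigma_d^2\,E[h'(X_1)^2]}. \tag{9}$$

We can make $\varrho$ arbitrarily close to zero. Since $h$ is bounded, its correlation with $\mathbf 1\{X_1>z\}$ tends to zero as $z$ approaches the upper end of $I_1$. Approximate such an indicator in $L^2$ by a smooth nondecreasing function $\zeta$ with bounded derivative, and take $s(x)=x+M\zeta(x)$ with $M$ large.

Finally, the supremum of $\operatorname{Var}[h]/E[(h')^2]$ over the functions $h$ allowed here is $C_1$. To see this, take any locally absolutely continuous $h$ with $E[h'(X_1)^2]<\infty$. Approximate $h'$ in mean square by smooth functions compactly supported in $I_1$. The density is locally bounded below, so suitably normalized antiderivatives $h_n$ converge pointwise to $h$. Fatou's lemma, applied to the squared difference of two independent copies, gives $\operatorname{Var}[h]\le\liminf\operatorname{Var}[h_n]$. Thus (9) implies $G\ge\kappa$. ■

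**Proof of Corollary 2.** A normal marginal has $C_j=\sigma_j^2$. In case (i), therefore, $\omega=1$ and both bounds of Theorem 3 equal $\max\{1,\kappa\}$. In case (ii), $\omega=\kappa\ge1$, which gives the bounds and shows that $G=1$ exactly when $\kappa=1$. By Borovkov and Utev (1984), the Poincaré constant equals the variance only for normal laws. For (iii), the uniform law on an interval of length one has $C_1=1/\pi^2$ and $\sigma_1^2=1/12$, so (ii) applies with $\kappa=12/\pi^2$. ■

**Proof of Theorem 4.** The lower bound is Corollary 2(i). For the upper bound, write $X=(X^r,tZ)$ with $Z$ standard normal. Let $S=\nabla u$ be the Brenier map from $N(0,I_k)$ to the law of $Y^r$, and put

$$\Delta=E\|Y^r-S(X^r)\|^2,\qquad e^2=E\|Y^o-m(S(X^r))\|^2.$$

Then $D\le\Delta+e^2$ and $e\le\nu+K\sqrt\Delta$.

Consider the competing coupling that sets the first block of the data equal to $S(X^r)$ and draws the second from its conditional law, independently of $Z$. Optimality of the Brenier coupling gives

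$$E[X^r\cdot S(X^r)]-E[X^r\cdot Y^r]\le tE[Z\cdot Y^o]=tE\big[Z\cdot\big(Y^o-m(S(X^r))\big)\big]\le t\sqrt{d-k}\;e. \tag{10}$$

Since $\nabla u$ is $L$-Lipschitz, the convex conjugate $u^*$ satisfies

$$u(x)+u^*(y)-x\cdot y\ge\|y-S(x)\|^2/(2L).$$

This follows by evaluating the supremum defining $u^*(y)$ at $x+(y-S(x))/L$. Take expectations at $(X^r,Y^r)$ and use

$$Eu^*(Y^r)=Eu^*(S(X^r))=E[X^r\cdot S(X^r)-u(X^r)].$$

The left-hand side of (10) is then at least $\Delta/(2L)$, so $\Delta\le2\tau e$. It follows that $e\le\nu+K\sqrt{2\tau e}$, whence $\sqrt e\le\sqrt\nu+K\sqrt{2\tau}$. Finally, $D\le2\tau e+e^2\le(e+\tau)^2$. ■
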